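\documentclass[11pt]{lmcs}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\theoremstyle{definition}\newtheorem{con}[thm]{Construction}

\newcommand{\D}{\mathbb{D}}
\newcommand{\Rel}{\mathbb{R}\mathbf{el}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\proto}{\mathrel{\ooalign{$\longrightarrow$\cr\hidewidth$\shortmid$\hidewidth}}}
\newcommand{\test}[1]{{#1}^{?}}

\title{Conjunction as a Modality in Double-Categorical Database Schemas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  Short proofs are given of Lambert's theorems on first-order logic in a
  `double category of relations'. They rest on one identity: conjunction with a
  one-sided proarrow is loose composition with its \emph{test}. It follows that
  dependent products and strong tabulators make every hom category cartesian
  closed, and that globally distributive coproducts make local products
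  distribute over local coproducts. Lambert's formulas for products and
  exponentials are recovered too. These proofs use neither an involution, nor
  the modular laws, nor Frobenius reciprocity, nor a Beck-Chevalley condition.
  Frobenius reciprocity is instead derived afterwards from the same identity.
  Consequently, a cocartesian `double category of relations' with dependent
  products and strong tabulators is a first-order fibration, with no hypothesis
  of global distributivity.
\end{abstract}

\maketitle

\section{Introduction}

A double olog \cite{LP25} is a database schema presented as a `double category
of relations' \cite{Lam22}. Lambert \cite{Lam26} determines how much logic such
a schema supports once further structure is added. Dependent products and strong
tabulators make each hom category cartesian closed, with explicit formulas
\cite[Theorem 11.2]{Lam26}. Globally distributive coproducts make each hom
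category distributive \cite[Theorem 13.2]{Lam26}. When all of this structure is
present, the schema is a first-order fibration \cite[Corollary 14.2]{Lam26}. The
present paper gives simpler proofs of the two theorems, and of the corollary in
which they culminate.

The original proofs of both theorems depend on Frobenius reciprocity. This is
reached from compactness by way of an involution, the identification of
conjoints with the involutes of companions, and two modular laws. Cartesian
closedness then needs a separate calculation showing that identity proarrows are
exponentiable, and distributivity needs another involving an interchanger. All
of these steps can be omitted. Compactness turns any proarrow into a predicate
$\phi\colon z\proto 1$, and the functoriality of $\times$ gives
  \begin{equation*}
    \phi\wedge\psi=\test{\phi}\odot\psi
    \qquad\text{where}\qquad
    \test{\phi}=\Delta_!\odot(\phi\times\id_z).
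  \end{equation*}
Conjunction with $\phi$ is thus a possibility operator. It has a right adjoint
whenever loose composition does, and it preserves joins whenever loose
composition does. Each of these properties of composition follows in a few lines
from the hypotheses of the corresponding theorem.

Several ingredients are old. Compactness is due to Carboni and Walters
\cite[Theorem 2.4]{CW87}, and Hoshino and Nasu \cite[\S 3.1]{HN25} use it to
make proarrows one-sided. Tests come from dynamic logic \cite{FL79}, where the
possibility and necessity operators of a test are conjunction and implication.
Their closest categorical relatives are the coreflexives of Freyd and Scedrov,
which form a Heyting algebra in any division allegory \cite[\S 2.3]{FS90}. The
factorization of a modality through a span is in \cite{Her11} and
\cite[\S 8]{Lam26}. Our argument for the product formula adapts the familiar one
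for comprehensions in a doctrine \cite{Law70}, \cite[\S 4]{MR13}.

These references suggest two other routes to cartesian closedness. One passes to
an allegory, and so must first prove the modular law. The other represents the
schema by an elementary existential fibration \cite[Corollary 4.17]{Nas26}, and
so must first prove Frobenius reciprocity. The contribution here is to see that
no such preparation is needed. Indeed, our proof of closedness applies to order
ideals between posets, where Frobenius reciprocity is false
(Example~\ref{exa:posets}).

In summary, the following are proved for a `double category of relations' $\D$.
  \begin{enumerate}
    \item If $\D$ has dependent products and strong tabulators, its hom
    categories are cartesian closed and the formulas of \cite{Lam26} hold
    (Theorem~\ref{thm:closed}).
    \item If $\D$ is cocartesian and globally distributive, its local products
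    distribute over its local coproducts (Theorem~\ref{thm:distributive}).
    \item If $\D$ is cocartesian with dependent products and strong tabulators,
    it is a first-order fibration (Corollary~\ref{cor:first-order}).
  \end{enumerate}
Notation mostly follows \cite{Lam26}, but no result of that paper is used. We
assume only the elementary calculus of cartesian equipments, recalled below.
Compactness is proved again.

\section{Equipments \& Transposes}
\label{sec:transposes}

Throughout, $\D$ is a locally posetal cartesian equipment. Thus each $\D(x,y)$
is a poset and a cell is determined by its boundary. If the hom categories are
only preorders, equalities of proarrows should be read as isomorphisms. Loose
composition is written by juxtaposition in diagrammatic order, and tight
composition by $\circ$ in the usual order.

Each arrow $f$ has a companion $f_!$ and a conjoint $f^*$, with $f_!\dashv f^*$,
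$(g\circ f)_!=f_!g_!$ and $(g\circ f)^*=g^*f^*$. Extension and restriction are
the adjoint monotone maps
  \begin{equation*}
    \coprod_{f,g}m=f^*mg_!\qquad\dashv\qquad (f,g)^*n=f_!ng^*,
  \end{equation*}
and there is a cell $m\Rightarrow n$ over $(f,g)$ exactly when
$m\leq(f,g)^*n$ \cite[\S 4]{Shu08}. The product is a pseudo double functor. It
therefore preserves identities, companions and conjoints, and satisfies the
\emph{interchange law}
  \begin{equation*}
    (m\times n)(m'\times n')=mm'\times nn'.
  \end{equation*}
It makes the proarrows into a symmetric monoidal category
\cite[Theorem 5.1]{Shu10}, whose associators and unitors are suppressed. Write
$e\colon x\to 1$ for the unique arrow. Each $\D(x,y)$ has finite meets
\cite[Proposition 4.3.2]{Ale18}, namely,
  \begin{equation*}
    \top=e_!e^*\qquad\qquad m\wedge n=\Delta_!(m\times n)\Delta^*.
  \end{equation*}

\begin{defi}
  The equipment $\D$ is a \textbf{`double category of relations'}
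  \cite[Definition 3.2]{Lam22} if every object is \textbf{discrete}, meaning
  that
    \begin{equation}\label{eqn:discrete}
      (\id\times\Delta_!)(\Delta^*\times\id)=\Delta^*\Delta_!
      =(\Delta_!\times\id)(\id\times\Delta^*).
    \end{equation}
  Either equation gives the other on conjugating by the symmetry.
\end{defi}

A double olog is a small, finitely presented `double category of relations'.
Neither size condition will be needed. A proarrow $z\proto 1$ is called a
\textbf{predicate} on $z$.

\begin{con}[Transpose]
  For an object $y$, put $\epsilon_y=\Delta^*e_!\colon y\times y\proto 1$ and
  $\eta_y=e^*\Delta_!\colon 1\proto y\times y$. The \textbf{transpose} of
  $m\colon x\proto y$ is the predicate
    \begin{equation*}
      \widehat m=(m\times\id_y)\,\epsilon_y\colon x\times y\proto 1.
    \end{equation*}
\end{con}

\begin{lem}[Carboni-Walters]\label{lem:transpose}
  In a `double category of relations', transposition is an isomorphism of posets
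  $\D(x,y)\cong\D(x\times y,1)$ with inverse
  $\phi\mapsto(\id_x\times\eta_y)(\phi\times\id_y)$.
\end{lem}
\begin{proof}
  The arrows $(e\times 1)\circ\Delta$ and $(1\times e)\circ\Delta$ are
  identities. So discreteness gives
    \begin{equation}\label{eqn:bend}
      (\id\times\Delta_!)(\epsilon\times\id)
      =\Delta^*\Delta_!(e_!\times\id)=\Delta^*,
    \end{equation}
  and precomposing with $\id\times e^*$ gives
  $(\id\times\eta)(\epsilon\times\id)=\id$. Symmetrically,
  $(\eta\times\id)(\id\times\epsilon)=\id$. By interchange, the two round trips
  send $m$ and $\phi$ to
    \begin{equation*}
      m(\id\times\eta)(\epsilon\times\id)=m
      \qquad\text{and}\qquad
      \bigl(\id_x\times(\eta\times\id)(\id\times\epsilon)\bigr)\phi=\phi.
    \end{equation*}
  Both maps are monotone.
\end{proof}

Having exponentials and being distributive are properties of a poset. It is
therefore enough to establish them for predicates.

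\section{Cartesian Closedness via Tests}
\label{sec:closed}

\begin{defi}
  The \textbf{test} of a predicate $\phi\colon z\proto 1$ is the proarrow
  $\test\phi=\Delta_!(\phi\times\id_z)\colon z\proto z$.
\end{defi}

\begin{lem}\label{lem:test}
  For predicates $\phi$ and $\psi$ on $z$, we have
  $\phi\wedge\psi=\test\phi\psi$.
\end{lem}
\begin{proof}
  The diagonal of $1$ is a unitor, so by interchange
    \[
      \phi\wedge\psi=\Delta_!(\phi\times\psi)
      =\Delta_!(\phi\times\id_z)(\id_1\times\psi)=\test\phi\psi.\qedhere
    \]
\end{proof}

\begin{exa}
  In $\Rel$, let $\phi$ be the set of items in stock. Its test is the two-column
  table with a row $(a,a)$ for each such item. Composing this table with a
  shopping list $\psi$ returns the listed items that are in stock. The necessity
  operator of the same table returns the items which, if in stock, are listed.
\end{exa}

We now recall the hypotheses of the first theorem.

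\begin{defi}
  The equipment $\D$ has \textbf{dependent products} if each restriction
  $(f,g)^*$ has a right adjoint $\prod_{f,g}$. A \textbf{tabulator} of
  $m\colon x\proto y$ is a span $d\colon Tm\to x$, $c\colon Tm\to y$ with
  $\id_{Tm}\leq(d,c)^*m$, such that every span $(a,b)$ with $\id\leq(a,b)^*m$ is
  $(d\circ h,c\circ h)$ for a unique $h$. It is \textbf{strong} if
    \begin{equation*}
      m=d^*c_!=\coprod_{d,c}\id_{Tm}.
    \end{equation*}
  Write $\coprod_m\dashv m^*\dashv\prod_m$ for the three operations along
  $(d,c)$.
\end{defi}

The $\prod$-double ologs of \cite{Lam26} also satisfy a Beck-Chevalley
condition, which we do not assume.

\begin{thm}\label{thm:closed}
  Let $\D$ be a `double category of relations' with dependent products and
  strong tabulators. Then every $\D(x,y)$ is cartesian closed, with
    \begin{equation*}
      m\wedge n=\coprod_m\bigl(\id_{Tm}\wedge m^*(n)\bigr)
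      \qquad\qquad
      m\supset p=\prod_m\bigl(\id_{Tm}\supset m^*(p)\bigr).
    \end{equation*}
\end{thm}
\begin{proof}
  For closedness, Lemma~\ref{lem:transpose} reduces us to $\D(z,1)$. Given a
  predicate $\phi$, let $(s,t)$ be the tabulator of $\test\phi$. By
  Lemma~\ref{lem:test} and strength,
    \begin{equation*}
      \phi\wedge\psi=s^*t_!\psi=\coprod_{s,1}(t,1)^*\psi.
    \end{equation*}
  So $\phi\wedge-$ has the right adjoint $\prod_{t,1}(s,1)^*$, and every hom
  category is cartesian closed.

  For the product formula, put $k=\id_{Tm}\wedge m^*(n)$. Then
  $\coprod_mk\leq\coprod_m\id_{Tm}=m$ and
  $\coprod_mk\leq\coprod_mm^*(n)\leq n$, so $\coprod_mk\leq m\wedge n$.
  Conversely, let $(a,b)$ be the tabulator of $m\wedge n$. Since
  $\id\leq(a,b)^*m$, we have $(a,b)=(d\circ h,c\circ h)$ for some $h$, where
  $(d,c)$ is the tabulator of $m$. Now $\id\leq(h,h)^*\id_{Tm}$ holds for any
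  $h$, and $\id\leq(a,b)^*n=(h,h)^*m^*(n)$. Hence $\coprod_{h,h}\id\leq k$, and
  by strength
    \begin{equation*}
      m\wedge n=\coprod_{a,b}\id=\coprod_m\coprod_{h,h}\id\leq\coprod_mk.
    \end{equation*}

  The product formula exhibits $m\wedge-$ as a composite of the three left
  adjoints $m^*$, $\id_{Tm}\wedge-$ and $\coprod_m$. Composing their right
  adjoints gives the formula for the exponential.
\end{proof}

\begin{rem}
  The first paragraph of the proof covers all proarrows at once, so identities
  need no separate lemma. It does not even use the universal property of
  tabulators, only that each test has the form $s^*t_!$.
\end{rem}

\section{Cocartesianness \& Distributivity}
\label{sec:distributivity}

Dependent products and tabulators are not assumed in this section. Suppose
instead that $\D$ is \textbf{cocartesian}: the diagonal $\D\to\D\times\D$ and
the double functor $\D\to 1$ have left adjoints $+$ and $\emptyset$ in the
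2-category of double categories, pseudo double functors and tight
transformations. Then $+$ also satisfies the interchange law. A cell
$p+q\Rightarrow r$ over the codiagonals amounts to the two inequalities
$p\leq r$ and $q\leq r$. So each hom category has binary joins
  \begin{equation*}
    p\vee q=\nabla^*(p+q)\nabla_!.
  \end{equation*}
Likewise, the extension of $\id_\emptyset$ is a least element $\bot$.

\begin{defi}
  A cocartesian $\D$ is \textbf{globally distributive} if the canonical arrows
  $\gamma\colon(x\times y)+(x\times z)\to x\times(y+z)$ are invertible, as are
  the canonical cells $(m\times p)+(m\times q)\Rightarrow m\times(p+q)$ over
  them.
\end{defi}

The idea is that $r+r$ is then the product of $r$ with an identity, so that a
codiagonal moves past it by interchange.

\begin{lem}\label{lem:joins}
  If $\D$ is cocartesian and globally distributive, then $r(p\vee q)=rp\vee rq$
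  for all $r\colon x\proto y$ and $p,q\colon y\proto z$.
\end{lem}
\begin{proof}
  Put $2=1+1$. Global distributivity gives isomorphisms
  $\gamma_x\colon x+x\to x\times 2$ with $\nabla_x=(1\times e)\circ\gamma_x$,
  and an invertible cell $r+r\Rightarrow r\times\id_2$ over
  $(\gamma_x,\gamma_y)$. An invertible cell is a restriction cell and
  $\gamma^*\gamma_!=\id$, so $\gamma_x^*(r+r)=(r\times\id_2)\gamma_y^*$. By
  interchange for $\times$,
    \begin{equation*}
      r\nabla^*=r(\id\times e^*)\gamma_y^*
      =(\id\times e^*)(r\times\id_2)\gamma_y^*
      =(\id\times e^*)\gamma_x^*(r+r)=\nabla^*(r+r).
    \end{equation*}
  Therefore, by interchange for $+$,
    \[
      r(p\vee q)=\nabla^*(r+r)(p+q)\nabla_!=\nabla^*(rp+rq)\nabla_!
      =rp\vee rq.\qedhere
    \]
\end{proof}

\begin{thm}\label{thm:distributive}
  Let $\D$ be a cocartesian and globally distributive `double category of
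  relations'. Then $m\wedge(p\vee q)=(m\wedge p)\vee(m\wedge q)$ in every
  $\D(x,y)$.
\end{thm}
\begin{proof}
  By Lemma~\ref{lem:transpose} we may suppose that $m$, $p$ and $q$ are
  predicates. Then $m\wedge-$ is composition with $\test m$ by
  Lemma~\ref{lem:test}, and this preserves binary joins by
  Lemma~\ref{lem:joins}.
\end{proof}

\begin{rem}
  In bicategorical accounts of disjunction, such as \cite[\S 9]{Pat17} and
  \cite{BDS23}, compatibility of composition with joins is built into the
  axioms. Here it is derived. The proof in \cite[\S 13]{Lam26} proceeds instead
  through the interchanger $(x\times x)+(x\times x)\to(x+x)\times(x+x)$, which
  it treats as invertible. For a one-element set this is a function from two
  elements to four, so that step needs repair. The argument above avoids it.
\end{rem}

\section{Frobenius \& First-Order Logic}
\label{sec:first-order}

Both theorems are now proved. A first-order fibration also requires the
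connectives to be stable under restriction, and Frobenius reciprocity is part of
its definition. We obtain reciprocity by moving a conjoint past a test. For this
we need to know that transposition respects change of base.

\begin{lem}\label{lem:natural}
  In a `double category of relations', transposition carries restriction and
  extension along $(f,g)$ to restriction and extension along $(f\times g,1)$:
    \begin{equation*}
      \widehat{f_!ng^*}=(f\times g)_!\,\widehat n
      \qquad\qquad
      \widehat{f^*mg_!}=(f\times g)^*\,\widehat m.
    \end{equation*}
\end{lem}
\begin{proof}
  Let $g\colon y\to w$. Naturality of $\Delta$ and $e$ gives
    \begin{equation*}
      (g\times g)^*\epsilon_y=\Delta^*g^*g_!e_!\leq\epsilon_w
      \qquad\qquad
      \eta_y(g\times g)_!=e^*g^*g_!\Delta_!\leq\eta_w.
    \end{equation*}
  These are cells $\epsilon_g\colon\epsilon_y\Rightarrow\epsilon_w$ over
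  $(g\times g,1)$ and $\eta_g\colon\eta_y\Rightarrow\eta_w$ over
  $(1,g\times g)$. A cell $\alpha\colon m\Rightarrow n$ over $(f,g)$ thus yields
  $(\alpha\times\id_g)\epsilon_g\colon\widehat m\Rightarrow\widehat n$ over
  $(f\times g,1)$. Conversely, a cell
  $\beta\colon\widehat m\Rightarrow\widehat n$ over $(f\times g,1)$ yields
  $(\id_f\times\eta_g)(\beta\times\id_g)\colon m\Rightarrow n$ over $(f,g)$. The
  restriction of $n$ is the greatest $m$ for which such a cell exists, and the
  extension of $m$ is the least such $n$. Both are therefore preserved by the
  isomorphisms of Lemma~\ref{lem:transpose}.
\end{proof}

\begin{prop}[Frobenius reciprocity]\label{prop:frobenius}
  In a `double category of relations',
    \begin{equation*}
      p\wedge\coprod_{f,g}m=\coprod_{f,g}\bigl((f,g)^*p\wedge m\bigr).
    \end{equation*}
\end{prop}
\begin{proof}
  By Lemmas~\ref{lem:transpose} and~\ref{lem:natural}, it suffices to prove
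  $\phi\wedge h^*\psi=h^*(h_!\phi\wedge\psi)$ for an arrow $h\colon w\to z$ and
  predicates $\phi$ on $z$ and $\psi$ on $w$. Write $\phi=\widehat\sigma$ with
  $\sigma\colon 1\proto z$. By interchange and \eqref{eqn:bend},
    \begin{equation*}
      \test\phi=\Delta_!(\sigma\times\id\times\id)(\epsilon\times\id)
      =(\sigma\times\id)(\id\times\Delta_!)(\epsilon\times\id)
      =(\sigma\times\id)\Delta^*.
    \end{equation*}
  Lemma~\ref{lem:natural} says that $h_!\phi$ is the transpose of $\sigma h^*$,
  so in the same way $\test{(h_!\phi)}=(\sigma h^*\times\id)\Delta^*$.
  Naturality of $\Delta$ and interchange now give
    \begin{equation*}
      \test\phi h^*=(\sigma\times\id)(h^*\times h^*)\Delta^*
      =h^*(\sigma h^*\times\id)\Delta^*=h^*\test{(h_!\phi)}.
    \end{equation*}
  Compose with $\psi$ and apply Lemma~\ref{lem:test}.
\end{proof}

A fibration with posetal fibers over a category with finite products is a
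\textbf{first-order fibration} \cite[Definition 4.2.1]{Jac99} when the following
hold.
  \begin{enumerate}
    \item The fibers are Heyting algebras, and restriction preserves their
    operations.
    \item Restriction along each $1\times e\colon I\times J\to I$ has both
    adjoints, and restriction along each
    $1\times\Delta\colon I\times J\to I\times J\times J$ has a left adjoint. The
    left adjoints satisfy Frobenius reciprocity.
    \item These adjoints commute with restriction in the variable $I$
    (Beck-Chevalley).
  \end{enumerate}

\begin{cor}\label{cor:first-order}
  Let $\D$ be a cocartesian `double category of relations' with dependent
  products and strong tabulators. Then $\D_1\to\D_0\times\D_0$ is a first-order
  fibration. In particular this holds for the FOML double ologs of \cite{Lam26},
  which satisfy these hypotheses and are also globally distributive.
\end{cor}
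\begin{proof}
  The fibers have finite joins and are cartesian closed by
  Theorem~\ref{thm:closed}, so they are Heyting algebras. Restriction along an
  arrow $u$ of $\D_0\times\D_0$ has both adjoints, so it preserves finite meets
  and joins. It preserves implication because, by
  Proposition~\ref{prop:frobenius},
    \begin{equation*}
      n\leq u^*(m\supset p)
      \iff m\wedge\coprod_un\leq p
      \iff \coprod_u(u^*m\wedge n)\leq p
      \iff n\leq u^*m\supset u^*p.
    \end{equation*}
  This proves (1), and the same proposition gives (2). For (3), let $u=(f,f')$
  and $v=(g,g')$ be any two arrows of the base. By interchange,
    \begin{equation*}
      (u\times 1)^*\coprod_{1\times v}m
      =(f_!\times g^*)\,m\,({f'}^*\times g'_!)
      =\coprod_{1\times v}(u\times 1)^*m.
    \end{equation*}
  The cases $v=e$ and $v=\Delta$ are the conditions on the left adjoints.
  Symmetrically,
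  $(1\times v)^*\coprod_{u\times 1}=\coprod_{u\times 1}(1\times v)^*$. Passing
  to right adjoints gives
  $(u\times 1)^*\prod_{1\times v}=\prod_{1\times v}(u\times 1)^*$.
\end{proof}

\begin{rem}
  The definition asks for Beck-Chevalley only on product squares. The condition
  for all pullbacks is deduced in \cite[Lemma 7.1]{Lam26} by way of unit-purity,
  that is, fullness of $\id\colon\D_0\to\D_1$. Neither property follows from
  \eqref{eqn:discrete} and strong tabulators, which is one reason to avoid them.

  To see this, take as objects the sets equipped with an equivalence relation,
  as arrows the functions preserving it, and as proarrows the relations between
  quotient sets. Passing to the quotient preserves finite products, so this is a
  `double category of relations'. The set $\{(a,b)\mid[a]R[b]\}$, with the
  componentwise equivalence, is a strong tabulator of $R$. Two distinct but
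  equivalent points $a,b\colon 1\to X$ have $a_!b^*=\id_1$, contradicting
  unit-purity. Their pullback is empty, so Beck-Chevalley fails as well.
\end{rem}

\section{Conclusion: The Role of Discreteness}

The proofs of Theorems~\ref{thm:closed} and~\ref{thm:distributive} use
discreteness for a single purpose, namely, to know that each $\D(x,y)$ is
isomorphic to \emph{some} poset of predicates $\D(z,1)$. Both theorems, with
their other hypotheses unchanged, therefore hold in every locally posetal
cartesian equipment with this property. In particular, they allow the
non-trivial dualities whose study is urged in \cite[\S 15]{Lam26}.

\begin{exa}\label{exa:posets}
  Take posets as objects and monotone maps as arrows. A proarrow $X\proto Y$ is
  an order ideal, that is, a relation closed downward in $X$ and upward in $Y$.
  This is a locally posetal cartesian equipment. Predicates are down-sets, and
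  $\D(X,Y)\cong\D(X\times Y^{\mathrm{op}},1)$. Restrictions preserve unions and
  so have right adjoints. An ideal, ordered as a subset of $X\times Y$, is its
  own strong tabulator. So the proof of Theorem~\ref{thm:closed} applies,
  formulas included.

  Frobenius reciprocity nevertheless fails. Let $h\colon 1\to\{0<1\}$ pick the
  top element and let $\phi=\{0\}$. Then $\phi\wedge h^*\top=\{0\}$, whereas
  $h^*(h_!\phi\wedge\top)$ is empty.
\end{exa}

Thus the closedness of each individual fiber needs only a duality. Its stability
under restriction is equivalent to Frobenius reciprocity, and that is where
discreteness itself is used.

\end{document}
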